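\documentclass[12pt,letterpaper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uw}{\underline{w}}
\newcommand{\ow}{\overline{w}}
\newcommand{\one}{\mathbf{1}}

\title{Renegotiation Keeps Cheap Talk Coarse\\ When the Conflict Is Small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A Sender and a Receiver repeatedly play a smooth Crawford--Sobel game with independent states, a positive Lipschitz prior density, and no transfers. If the Sender's bias $b$ is small, full revelation is subgame perfect even at very low discount factors $\delta$. We show that renegotiation overturns this conclusion. Let $\gamma=3$ if stage strategies are observed, and $\gamma=2$ if realized states, messages, and actions are. On a compact convex state space of any dimension, if $b$ is small relative to $(1-\delta)^\gamma$, every weakly renegotiation-proof equilibrium withholds information in every period and costs each player at least a constant times $(1-\delta)^\gamma b$. In one dimension with a small upward bias the bound is tight: the least attainable loss is of order $b^2+(1-\delta)^\gamma b$, uniformly in $\delta$. At any fixed $\delta$ the loss thus has the same order as in the one-shot game, and the patience needed for efficiency grows without bound as the conflict vanishes. For the uniform-quadratic game with observed strategies we find the least loss in closed form, to first order as $(b,\delta)\to(0,1)$.
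\end{abstract}

\section{Introduction}

An official and a minister who nearly agree, and who expect to work together for years, ought to be able to speak frankly. In a single meeting they cannot. Crawford and Sobel (1982) show that an upward bias $b>0$, however small, forces the informed party to be vague. Vagueness is far more expensive than the disagreement that causes it: it costs an amount of order $b$, whereas letting either party have their way costs the other only an amount of order $b^2$. Repetition seems to solve the problem. If lies are eventually discovered, a lie gains the Sender something of order $b^2$ and forfeits the entire value of communication. Full revelation is then subgame perfect as soon as the discount factor $\delta$ exceeds a multiple of $b^2$.

Kivinen and Kuzmics (2025) object that the parties would talk their way out of a punishment that hurts them both. They require equilibria to be weakly renegotiation-proof (WRP) in the sense of Farrell and Maskin (1989), and prove that the Receiver must then give up part of the surplus. In their applications, which take $\delta\to1$ in a fixed game, information can still be fully transmitted. Renegotiation there restricts how the gains from communication are divided, but does not prevent them from being realized.

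We ask how much can be communicated by players with a given discount factor. The answer is different, and it is most negative in the case that looks easiest. Put $\gamma=3$ if the players observe each other's stage strategies, and $\gamma=2$ if they observe the realized state, message, and action. Theorem \ref{thm:lower} says that if $b$ is small relative to $(1-\delta)^\gamma$, then in every WRP equilibrium, after every history, the Receiver is left with a residual variance of at least a constant times $(1-\delta)^\gamma b$. Both players bear losses at least of this order. The result holds for smooth preferences that coincide at $b=0$, a positive Lipschitz prior density on a compact convex set of any dimension, and arbitrary behavioral strategies.

Theorem \ref{thm:tight} shows that the bound is tight in the general one-dimensional model with a small upward bias. The least WRP loss is of order
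\[
b^2+(1-\delta)^\gamma\, b ,
\]
with constants that depend on neither $b$ nor $\delta$. The first term is the cost of compromise and the second is the cost of vagueness. For each fixed $\delta<1$, therefore, repetition improves on the one-shot game by at most a constant factor as $b\to0$. Efficient WRP equilibria exist when $1-\delta$ is below a constant times $b^{1/\gamma}$, and do not exist when it is above a larger constant times $b^{1/\gamma}$. Under subgame perfection the patience required for efficiency vanishes with the conflict. Under renegotiation it becomes unbounded.

The reason is that a credible punishment must hurt the offender without hurting the other party, and between near allies such punishments are scarce. A Receiver who is being punished can subtract the bias from his actions. A Sender who is being punished can add it to her reports. Either one then does about as well as the punisher. The main exception arises near the edge of the state space, where the Sender runs out of states to pretend to. A punishment that exploits this exception, and that the Receiver is willing to carry out, must use coarse messages. Since the Receiver may not be worse off while punishing, ordinary play has to be just as wasteful.

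For the uniform-quadratic game with observed strategies, Theorem \ref{thm:sharp} gives the least loss to first order as $b\to0$ and $\delta\to1$, at any relative speed. There are three regimes, according to the value of $(1-\delta)^3/b$, and efficiency is lost at the value $9/128$. We also apply the results to the allocation of authority. Dessein (2002) shows that a principal would rather delegate to a slightly biased agent than consult her. In a repeated relationship this ranking is reversed under subgame perfection, and we find that renegotiation restores it.

After discussing the literature we set out the model in Section \ref{sec:model} and the main results in Section \ref{sec:results}. Section \ref{sec:app} contains the applications, Section \ref{sec:disc} discusses the assumptions, and Section \ref{sec:concl} concludes. The longer proofs are in Appendix \ref{app}.

\subsection{Related literature}

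The closest paper is Kivinen and Kuzmics (2025), from which we take the repeated game and both monitoring structures. Their Theorem 1 bounds the Receiver away from his first best at every discount factor, but does not bound efficiency or information transmission. We build on two of their ideas. One is that a punished Receiver can undo the bias (their Proposition 2), of which our Lemma \ref{lem:R} is a quantitative version. The other is to punish the Sender by capping the action (their Proposition 3). The cap is an extreme member of the family of punishments that we use.

Weak renegotiation-proofness is due to Farrell and Maskin (1989); Bernheim and Ray (1989) propose the corresponding notion of internal consistency. Our Lemma \ref{lem:nec}(b) is the necessity argument of Farrell and Maskin, which Kivinen and Kuzmics extend to games that are not finite. Van Damme (1989) shows that cooperation in the prisoners' dilemma survives renegotiation, and Evans and Maskin (1989) show that efficient WRP equilibria exist for patient players in generic finite two-player games. Our results show how far from uniform the required patience can be. Goldl\"ucke and Kranz (2013) study renegotiation at fixed discount factors when transfers are available.

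In one-shot communication, Spector (2000) proves convergence to full revelation as the bias vanishes, and Dilm\'e (2022) gives a first-order approximation of equilibrium behavior. Goltsman, H\"orner, Pavlov, and Squintani (2009) show that in the uniform-quadratic game the loss remains linear in $b$ even with a mediator. Like theirs, our lower bounds combine the Sender's local incentive constraints with the Receiver's obedience constraints. Here both may be violated, by amounts that are themselves determined in equilibrium.

Renault, Solan, and Vieille (2013), Margaria and Smolin (2018), and Jain (2026) study dynamic cheap talk between patient players. Alonso and Matouschek (2007) and Kolotilin and Li (2021) study relational communication at a given discount factor, with short-lived senders and with transfers, respectively. These papers are not about renegotiation. In Kolotilin and Li, pooling is optimal only if the conflict is too large for first-best decisions to be enforced. In our model it is unavoidable when the conflict is too small.

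\section{Model}\label{sec:model}

\subsection{The Cheap Talk Stage Game}

The Sender (she) observes a state $\theta\in\Theta$ and sends a message $m\in\Theta$. The Receiver (he) observes $m$ and chooses an action $a\in A$. It is convenient to work with losses, which the players minimize. As in Crawford and Sobel (1982), a parameter $b>0$ measures the conflict:
\[
L_R(a,\theta)=L(a,\theta,0),\qquad L_S(a,\theta)=L(a,\theta,b).
\]
We label each state by the Receiver's ideal action in it.

\begin{assumption}[Smooth conflict]\label{ass:smooth}
The sets $\Theta,A\subset\R^d$ are compact and convex, $\Theta$ has nonempty interior, and $\Theta\subset\operatorname{int}A$. The prior has a Lipschitz density $f$ that is strictly positive on $\Theta$. The function $L$ is smooth. For each $\theta$, the unique minimizer of $L(\cdot,\theta,0)$ is $\theta$, and $K(\theta)=\frac12L_{aa}(\theta,\theta,0)$ is positive definite. The vector field $\beta(\theta)=-L_{aa}^{-1}L_{ab}(\theta,\theta,0)$ is not identically zero.
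\end{assumption}

For small $b$ the Sender has a unique ideal action $a_b(\theta)=\theta+b\beta(\theta)+O(b^2)$. We normalize $L(a_b(\theta),\theta,b)=0$, which affects no incentives. Write $\langle x,y\rangle_\theta=x^\top K(\theta)y$, let $|\cdot|_\theta$ be the associated norm, and put
\[
B=\E\,|\beta(\theta)|_\theta^2>0 .
\]
The leading example is $L=(a-\theta-b)^2$, for which $K=\beta=B=1$.

A stage \emph{profile} $\pi$ is a pair of measurable behavioral strategies. Let $\ell_i(\pi)$ be player $i$'s expected loss, let $\ell_i^*(\pi)$ be its infimum over $i$'s own stage strategies, and let $G_i(\pi)=\ell_i(\pi)-\ell_i^*(\pi)$ be $i$'s gain from deviating. Throughout, $j$ denotes the player other than $i$ when the two letters index players.

\subsection{The Repeated Game}

The stage game is played in periods $0,1,2,\dots$, with independent states. The players have a common discount factor $\delta\in[0,1)$ and minimize discounted average losses. We write $\kappa=1-\delta$. There are two monitoring structures, and to each we attach an exponent $\gamma$.

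Under \emph{strategy monitoring} ($\gamma=3$), the players choose stage strategies before the state is drawn, and these become public at the end of the period. Under \emph{outcome monitoring} ($\gamma=2$), the realized triple $(\theta,m,a)$ becomes public at the end of the period. In both cases each period begins a subgame, and equilibrium means subgame perfect equilibrium. The equilibria that we construct under outcome monitoring are also sequentially rational at every state and every message.

As a benchmark, suppose that the Sender is truthful, the Receiver chooses $a=m$, and a deviation by the Sender leads to babbling forever. She gains $O(b^2)$ from a lie, and her loss under babbling is bounded away from zero. Under either monitoring structure this is an equilibrium once $\delta$ exceeds a constant times $b^2$. It is efficient and gives the Receiver zero loss.

\subsection{Weak Renegotiation-Proof Equilibrium}

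Given an equilibrium, let $W$ be the set of its continuation loss pairs at the beginning of a period, over all histories.

\begin{definition}[Farrell and Maskin 1989]
The equilibrium is \emph{weakly renegotiation-proof (WRP)} if there are no $w,w'\in W$ with $w'_S<w_S$ and $w'_R<w_R$.
\end{definition}

Let $V_i(b,\delta)$ be the infimum of player $i$'s loss over WRP equilibria. For a given equilibrium, let $\uw_i$ and $\ow_i$ be the infimum and supremum of $w_i$ over $W$, and let $\Delta_i=\ow_i-\uw_i$. Our lower bounds use the players' dynamic incentives only through the following lemma.

\begin{lemma}\label{lem:nec}
Consider a WRP equilibrium.
\begin{itemize}
\item[(a)] Every profile $\pi$ that is prescribed at some history satisfies $\kappa G_i(\pi)\le\Delta_i$ and $\ell_i^*(\pi)\ge\uw_i-\Delta_i/\kappa$. Under outcome monitoring it also satisfies, for every measurable $\phi:A\to A$,
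\[
\kappa\,\E_\pi\big[L_R(a,\theta)-L_R(\phi(a),\theta)\big]\le \mathbb P_\pi\big(\phi(a)\ne a\big)\,\Delta_R .
\]
\item[(b)] For each player $i$ and each $\varepsilon>0$, some prescribed profile $\pi^i$ satisfies $\ell_i^*(\pi^i)\ge\ow_i-\varepsilon$ and $\ell_j(\pi^i)\le\uw_j+\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\pi$ is prescribed at a history with continuation losses $w$, then for both players
\begin{equation}\label{eq:rec}
\kappa\ell_i(\pi)+\delta\uw_i\ \le\ w_i\ \le\ \kappa\ell_i^*(\pi)+\delta\ow_i .
\end{equation}
The second inequality holds because no one-period deviation is profitable. The first two claims of (a) follow. Under outcome monitoring the Receiver can draw $a$ as prescribed and then play $\phi(a)$. This changes the next history only if $\phi(a)\neq a$, and then raises his continuation loss by at most $\Delta_R$. This gives the third claim.

For (b), note that the closure of $W$ contains no strictly ranked pair. It contains a point whose $i$-th coordinate is $\ow_i$ and a point whose $j$-th coordinate is $\uw_j$. The second would strictly dominate the first unless one of them has both of these coordinates. Hence some $w\in W$ has $w_i\ge\ow_i-\kappa\varepsilon$ and $w_j\le\uw_j+\kappa\varepsilon$. Apply \eqref{eq:rec} at the corresponding history.
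\end{proof}

\section{Main Results}\label{sec:results}

Our first result is that a small conflict cannot be overcome by a relationship of any given durability.

\begin{theorem}\label{thm:lower}
Under Assumption \ref{ass:smooth} there is a $c>0$ with the following property. Take either monitoring structure, any $\delta\in[0,1)$, and any $0<b\le c(1-\delta)^\gamma$. Then in every WRP equilibrium and after every history:
\begin{itemize}
\item[(i)] each player's continuation loss is at least $c(1-\delta)^\gamma b$;
\item[(ii)] the current message satisfies $\E\,\big|\theta-\E[\theta\mid m]\big|^2\ge c(1-\delta)^\gamma b$;
\item[(iii)] both players are strictly worse off than if the Receiver's ideal action were always taken, and than if the Sender's ideal action were always taken.
\end{itemize}
\end{theorem}

We sketch the argument, which turns on the gap $Z=\uw_S-\uw_R$ between the two players' best continuation losses. The Receiver can undo the bias, so he can be deterred only if $Z$ is at least of order $\kappa b^2$. For the same reason $\Delta_R$ is, up to a small error, at most $Z$.

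Now consider the Sender's punishment, and let $\Lambda$ be the scale of the losses. Let her imitate the state $\theta+b\beta(\theta)$, fading out the exaggeration in a layer of thickness $p$ along the boundary of $\Theta$. This barely changes the distribution of messages. It shows that $Z$ is at most $2bJ$ plus terms of order $b^2p$ and $b\Lambda/p$, where $J$ measures how far actions lag behind states in the layer. But the Receiver would like to correct that lag, and only $\Delta_R$ is available to stop him. If $p$ is a small multiple of $\kappa^{\gamma-1}$, then $2bJ$ cannot account for $Z$. So $b\Lambda/p$ must be at least of order $\kappa b^2$, that is, $\Lambda$ must be at least of order $\kappa^\gamma b$.

The same deviations determine how losses are shared, at every discount factor.

\begin{proposition}\label{prop:split}
Under Assumption \ref{ass:smooth} there are $C,b_0>0$ such that, for either monitoring structure, all $b\le b_0$, and all $\delta\in[0,1)$, every continuation loss pair $w$ of a WRP equilibrium satisfies
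\[
|w_S-w_R|\le Cb^{1/3}(w_S+w_R)\quad\text{and}\quad w_S,w_R\ge\big(\tfrac14B-Cb^{1/3}\big)b^2 .
\]
\end{proposition}

The quantity $Bb^2/4$ is, to first order, each player's loss when the state is revealed and the action is halfway between the two ideal actions. To show that our bounds are tight we specialize to the setting of Crawford and Sobel.

\begin{assumption}[Upward bias in one dimension]\label{ass:CS}
$\Theta=[0,1]$; the loss $L$ is defined for all $a\in\R$, with $L_{aa}>0$ and $L_{a\theta}<0$; and $\beta>0$ on $[0,1]$.
\end{assumption}

\begin{theorem}\label{thm:tight}
Under Assumptions \ref{ass:smooth} and \ref{ass:CS} there are $c,C,b_0>0$ such that, for either monitoring structure, all $b\le b_0$, all $\delta\in[0,1)$, and $i\in\{S,R\}$,
\[
c\,\big[b^2+(1-\delta)^\gamma b\big]\ \le\ V_i(b,\delta)\ \le\ C\,\big[b^2+(1-\delta)^\gamma b\big].
\]
A single pure-strategy WRP equilibrium meets the upper bound for both players. A Pareto efficient WRP equilibrium exists if $(1-\delta)^\gamma\le cb$, and none exists if $(1-\delta)^\gamma\ge Cb$.
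\end{theorem}

In the equilibria that we construct for high $\delta$, the punished Sender reveals all states outside a top interval, and there the Receiver takes his own ideal action. The top interval is cut into cells whose lengths grow geometrically, and the action in each cell lags behind the cell's mean. The lag hurts the Sender more than the Receiver. Spreading it over many cells keeps the Receiver willing to go along with it. The construction needs no public randomization, and no two distinct continuation loss pairs in it are even weakly Pareto ranked.

\section{Applications}\label{sec:app}

\subsection{Quadratic Preferences}

Let $\theta$ be uniform on $[0,1]$ and let $L=(a-\theta-b)^2$.\footnote{Theorems \ref{thm:lower} and \ref{thm:sharp} and Proposition \ref{prop:split} also hold in this game with the action set $[-b,1+b]$ used by Kivinen and Kuzmics (2025). Truncating a deviation of the Receiver to this set only lowers his loss, and the equilibria of Theorem \ref{thm:sharp} use actions in $[0,1+b]$.} Define the continuous function
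\[
\Psi(x)=\begin{cases}
\dfrac14 & \text{if } 0\le x\le\frac9{128},\\[8pt]
\dfrac{\sqrt{8x}}{3} & \text{if } \frac9{128}\le x\le2,\\[8pt]
\dfrac{24+4x+2\sqrt{4x^2-6x}}{27} & \text{if } x\ge2 .
\end{cases}
\]

\begin{theorem}\label{thm:sharp}
In the uniform-quadratic game with strategy monitoring, for $i\in\{S,R\}$,
\[
V_i(b,\delta)=(1+o(1))\;b^2\,\Psi\!\left(\frac{(1-\delta)^3}{b}\right)\qquad\text{as }(b,\delta)\to(0,1).
\]
For every $\eta>0$ and all sufficiently small $b$, a Pareto efficient WRP equilibrium exists if $(1-\delta)^3/b\le\frac9{128}-\eta$, and none exists if $(1-\delta)^3/b\ge\frac9{128}+\eta$.
\end{theorem}

Each branch of $\Psi$ corresponds to a kind of relationship. On the first, the state is revealed on the path of play, the players approximately split the difference, and the Sender is punished by a cap on the action. On the second, a cap that deters her costs the Receiver more than the efficient compromise does, so information must also be withheld on the path. On the third, the Receiver would not respect such a cap, and it is replaced by a geometric partition.

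As $x\to\infty$ we have $\Psi(x)/x\to8/27$. When $1-\delta$ is small and $b$ is much smaller than $(1-\delta)^3$, the least loss is therefore about $\frac8{27}(1-\delta)^3b$. The best one-shot equilibrium loses about $b/3$. In this range, an indefinite relationship is worth as much as a single meeting with an expert whose bias is $\frac89(1-\delta)^3b$.

\subsection{Delegation}

Suppose that the Receiver can irrevocably hand all decisions to the Sender. His loss is then $Bb^2+O(b^3)$ and hers is zero. If any subgame perfect equilibrium can be selected, he has no reason to do so when $\delta>0$ and $b$ is small, because communication gives him zero loss. If the relationship is open to renegotiation, Theorem \ref{thm:lower}(iii) shows that for every $\delta<1$ and all sufficiently small $b$ both players strictly prefer delegation.

In the setting of Theorem \ref{thm:sharp} the boundary is explicit, since $\Psi(9/8)=1$. To first order, the Receiver prefers full delegation to every WRP equilibrium exactly when $b<\frac89(1-\delta)^3$.

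\section{Discussion}\label{sec:disc}

\subsection{Observability of Strategies}

Every lie is detected at the end of the period under outcome monitoring, and yet the two monitoring structures have different exponents. The difference lies in the Receiver's incentives. Under strategy monitoring he is punished for planning to disobey a message, whether or not it is sent, so only his average temptation matters. Under outcome monitoring he must be deterred message by message. A lag of a given total size must then be spread over a wider range of states, which destroys more information. Theorem \ref{thm:tight} shows that this difference is real, although it is invisible in the existence of efficient equilibria when $\delta\to1$ with a small $b$ held fixed.

\subsection{Scope of the Results}

The lower bounds apply to every solution concept that refines WRP. The constructions establish only WRP. Three features of the model matter for the argument. The players' preferences coincide at $b=0$, so they nearly agree on which mistakes are costly as well as on what to do. There are no transfers, which would let one player be punished to the other's benefit. Finally, renegotiation is costless.

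We have not proved a matching upper bound in more than one dimension, or for a bias that changes sign or vanishes at some states. The sharp constants of Theorem \ref{thm:sharp} are established only under strategy monitoring.

\section{Conclusion}\label{sec:concl}

Renegotiation limits how much can be said in a long relationship, as well as who benefits from it. In the smooth Crawford--Sobel model with a small upward bias, the least renegotiation-proof loss is of order $b^2+(1-\delta)^\gamma b$. At every fixed discount factor, the one-shot conclusion that a second-order disagreement causes a first-order loss of information survives repetition, even when the truth comes out after each decision.

\appendix
\section{Proofs}\label{app}

\subsection{Preliminaries}

Throughout, $b$ is sufficiently small. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $b$, $\delta$, or the equilibrium. The same holds for the constants in $O(\cdot)$, and $X\asymp Y$ means $cY\le X\le CY$.

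By Taylor's formula, $L(a,\theta,t)=(a-a_t(\theta))^\top\tilde K(a,\theta,t)(a-a_t(\theta))$ for a smooth matrix function $\tilde K$ with $\tilde K(\theta,\theta,0)=K(\theta)$. By Assumption \ref{ass:smooth} and compactness, $L(a,\theta,t)\asymp|a-a_t(\theta)|^2$ for small $t$. Hence
\begin{equation}\label{eq:comp}
L_S(a,\theta)+b^2\ \asymp\ L_R(a,\theta)+b^2\ \asymp\ |a-\theta|^2+b^2 .
\end{equation}
For fixed $\theta$, the function $(a',\theta',t')\mapsto L(a',\theta',t')-|a'-\theta'-t'\beta(\theta)|^2_\theta$ vanishes at $(\theta,\theta,0)$ together with its first and second derivatives. So if $(a',\theta',t')$ is at distance $h$ from $(a,\theta,t)$, the mean value theorem gives
\begin{multline}\label{eq:taylor}
L(a',\theta',t')-L(a,\theta,t)=|a'-\theta'-t'\beta(\theta)|_\theta^2-|a-\theta-t\beta(\theta)|_\theta^2\\
+O\big(h(|a-\theta|^2+t^2+h^2)\big).
\end{multline}
In particular,
\begin{equation}\label{eq:diff}
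L_S-L_R=b^2|\beta(\theta)|_\theta^2-2b\langle\beta(\theta),a-\theta\rangle_\theta+O\big(b(|a-\theta|^2+b^2)\big).
\end{equation}
Extend $\beta$ to a Lipschitz field on $\R^d$ that vanishes outside a compact subset of $\operatorname{int}A$. Then $a+t\beta(a)\in A$ whenever $a\in A$ and $|t|$ is below a fixed constant.

\subsection{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:split}}

Fix a WRP equilibrium and put
\[
\Lambda=\uw_S+\uw_R+b^2,\qquad Z=\uw_S-\uw_R .
\]
Let $\pi^S$ and $\pi^R$ be given by Lemma \ref{lem:nec}(b) with tolerance $b^3\le b\Lambda$. By \eqref{eq:comp}, $\E|a-\theta|^2\le C\Lambda$ under both profiles.

\begin{lemma}[The Receiver undoes the bias]\label{lem:R}
\[
Z\ge\max\Big\{\Delta_R,\ \frac{\kappa}{1+\kappa}Bb^2\Big\}-Cb\Lambda .
\]
\end{lemma}

\begin{proof}
Evaluate everything at $\pi^R$ and let $s=\E\langle\beta(\theta),a-\theta\rangle_\theta$. By the choice of $\pi^R$ and \eqref{eq:diff},
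\begin{equation}\label{eq:Z}
Z-\Delta_R=\uw_S-\ow_R\ge\ell_S-\ell_R+G_R-2b^3\ge Bb^2-2bs+G_R-Cb\Lambda .
\end{equation}
For $0\le t\le b$, the Receiver can replace $a$ by $a-t\beta(a)$. Since $\beta(a)=\beta(\theta)+O(|a-\theta|)$, expansion \eqref{eq:taylor} gives $G_R\ge2ts-t^2B-Cb\Lambda$. Taking $t=b$ in \eqref{eq:Z} yields $Z\ge\Delta_R-Cb\Lambda$. Using $\Delta_R\ge\kappa G_R$ and $t=b/(1+\kappa)$ instead yields
\[
Z\ge Bb^2-2bs+(1+\kappa)G_R-Cb\Lambda\ge Bb^2-\frac{Bb^2}{1+\kappa}-Cb\Lambda.\qedhere
\]
\end{proof}

For $p\in(0,1]$ define
\[
\chi(x)=\Big(1-\frac{\operatorname{dist}(x,\R^d\setminus\Theta)}{p}\Big)_+,\qquad
J=\E_{\pi^S}\big[\chi(\theta)\langle\beta(\theta),\theta-a\rangle_\theta\big].
\]
Because $\Theta$ is convex, the states within $2p$ of its boundary have probability at most $Cp$.

\begin{lemma}[The Sender undoes the bias]\label{lem:S}
If $b/p$ is below a sufficiently small constant, then
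\[
Z+\Delta_S\le 2bJ+Cb^2p+Cb\Lambda/p .
\]
\end{lemma}

\begin{proof}
Evaluate everything at $\pi^S$. We have $Z+\Delta_S=\ow_S-\uw_R\le\ell_S^*-\ell_R+2b^3$.

The field $Y=(1-\chi)\beta$ vanishes outside $\Theta$ and has Lipschitz constant at most $C/p$. So $bY$ is a contraction, and $T=\mathrm{id}+bY$ is a bi-Lipschitz bijection of $\R^d$. It fixes every point outside $\Theta$ and therefore maps $\Theta$ onto itself. By the change of variables formula and the assumptions on $f$, the density of $T(\theta)$ is at most $(1+Cb/p)f$. Let each type $\theta$ send the messages prescribed for type $T(\theta)$. Since losses are nonnegative,
\[
\ell_S^*\le(1+Cb/p)\,\E L_S(a,T^{-1}\theta)\le \E L_S(a,T^{-1}\theta)+Cb\Lambda/p,
\]
where $(\theta,a)$ is distributed according to $\pi^S$ and the last step uses \eqref{eq:comp}.

Now $T^{-1}\theta=\theta-bY(\theta)+O(b^2/p)$, so
\[
a-T^{-1}\theta-b\beta(\theta)=a-\theta-b\chi(\theta)\beta(\theta)+O(b^2/p).
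\]
By \eqref{eq:taylor}, the difference $L_S(a,T^{-1}\theta)-L_R(a,\theta)$ therefore equals
\[
2b\chi(\theta)\langle\beta(\theta),\theta-a\rangle_\theta+b^2\chi(\theta)^2|\beta(\theta)|^2_\theta+O\big(\tfrac bp(|a-\theta|^2+b^2)\big).
\]
Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $p=\varepsilon\kappa^{\gamma-1}$ and $b\le c_0\kappa^\gamma$. We will first choose $\varepsilon\in(0,1)$ and then choose $c_0$ small relative to $\varepsilon$. In particular $b\le\kappa p$ and Lemma \ref{lem:S} applies. Until $\varepsilon$ is chosen, the constants $C$ depend on neither $\varepsilon$ nor $c_0$.

Evaluate everything at $\pi^S$, and let $P=\max\{p,\mathbb P(\chi(a)>0)\}\le1$. If $\chi(a)>0$, then either $\theta$ is within $2p$ of the boundary or $|a-\theta|>p$. Hence $P\le C(p+\Lambda/p^2)$. Put $q=1$ under strategy monitoring and $q=P$ under outcome monitoring. In both cases
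\begin{equation}\label{eq:qP}
qP\le C(\varepsilon\kappa^2+\Lambda/p^2).
\end{equation}
For $\gamma=3$ this is immediate. For $\gamma=2$, use $P^2\le Cp^2$ if $\Lambda\le p^3$, and $P^2\le P\le C\Lambda/p^2$ otherwise.

Let $t=2bq/\kappa\le2c_0$, and let the Receiver replace $a$ by $\phi(a)=a+t\chi(a)\beta(a)\in A$. By \eqref{eq:taylor},
\[
L_R(a,\theta)-L_R(\phi(a),\theta)\ge2t\chi(a)\langle\beta(a),\theta-a\rangle_\theta-Ct^2\chi(a)^2-Ct|a-\theta|^2 .
\]
The field $\chi\beta$ has Lipschitz constant at most $C/p$, so the expected gain is at least $2tJ-Ct^2P-Ct\Lambda/p$. By Lemma \ref{lem:nec}(a) it is at most $q\Delta_R/\kappa$. Multiply by $b/t$ and use \eqref{eq:qP} and $b\le\kappa p$ to get
\[
2bJ\le\tfrac12\Delta_R+Cb^2qP/\kappa+Cb\Lambda/p\le\tfrac12\Delta_R+C\varepsilon\kappa b^2+Cb\Lambda/p .
\]
Since $p\le\varepsilon\kappa$ and $\Delta_S\ge0$, Lemma \ref{lem:S} now gives
\[
Z\le\tfrac12\Delta_R+C\varepsilon\kappa b^2+Cb\Lambda/p .
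\]
On the other hand, averaging the two bounds of Lemma \ref{lem:R} with weights $\frac34$ and $\frac14$ gives $Z\ge\frac34\Delta_R+\frac18\kappa Bb^2-Cb\Lambda$. Fix $\varepsilon$ so that $C\varepsilon\le B/16$. Combining the two inequalities and dividing by $\kappa$, we obtain a constant $C_1$, independent of $c_0$, with
\begin{equation}\label{eq:key}
\Delta_R/\kappa+b^2\le C_1\,b\Lambda/\kappa^\gamma .
\end{equation}

It follows that $\Lambda\ge\kappa^\gamma b/C_1$, and that $\Delta_R/\kappa+b^2\le C_1c_0\Lambda$. Taking discounted expectations in \eqref{eq:comp} shows that $\Lambda\le C_2(\uw_i+b^2)$ for both players. So, for $c_0$ small,
\[
\uw_i-\Delta_R/\kappa\ \ge\ \frac{\Lambda}{2C_2}\ \ge\ \frac{\kappa^\gamma b}{2C_1C_2},\qquad i\in\{S,R\}.
\]
This proves (i). By Lemma \ref{lem:nec}(a), the same lower bound holds for $\ell_R^*(\pi)$ at every prescribed $\pi$. The Receiver can choose $a=\E[\theta\mid m]$, so $\ell_R^*(\pi)\le C\,\E|\theta-\E[\theta\mid m]|^2$, which proves (ii). Finally, always taking one player's ideal action costs each player at most $Cb^2\le Cc_0\kappa^\gamma b$. This proves (iii) when $c_0$ is small.
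\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:split}]
Every $w\in W$ satisfies $Z-\Delta_R\le w_S-w_R\le Z+\Delta_S$. By the Cauchy--Schwarz inequality, $b|J|\le Cb\sqrt{p\Lambda}\le C\sqrt p\,\Lambda$. Lemmas \ref{lem:R} and \ref{lem:S} with $p=b^{2/3}$ therefore give $|w_S-w_R|\le Cb^{1/3}\Lambda$.

By \eqref{eq:comp}, a minimizer of $L_S+L_R$ lies within $O(b)$ of $\theta$. By \eqref{eq:taylor}, the minimum is $\frac12b^2|\beta(\theta)|_\theta^2+O(b^3)$. Thus $w_S+w_R\ge\frac12Bb^2-Cb^3$, and consequently $\Lambda\le C(w_S+w_R)$. Both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tight}}

The lower bound follows from Theorem \ref{thm:lower} when $b\le c\kappa^\gamma$, and from Proposition \ref{prop:split} otherwise. Nonexistence of efficient equilibria follows from Theorem \ref{thm:lower}(iii). It remains to construct equilibria.

Call a profile \emph{simple} if it has the following form. The state space is partitioned into singletons and intervals. The Sender sends a fixed element of her cell. The Receiver reads any message as naming the cell that contains it, and takes an action $\alpha(m)$ that is constant on cells. Under outcome monitoring, the \emph{temptations} at state $\theta$ are
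\begin{align*}
\tau_S(\theta)&=L_S(\alpha(\theta),\theta)-\inf_m L_S(\alpha(m),\theta),\\
\tau_R(\theta)&=\max_{a\in A}\ \E\big[L_R(\alpha(\theta),\theta')-L_R(a,\theta')\ \big|\ \theta'\text{ is in the cell of }\theta\big].
\end{align*}
Under strategy monitoring we put $\tau_i(\theta)=G_i$ for all $\theta$. In both cases $\E\tau_i=G_i$. The next lemma is a self-generation argument in the manner of Abreu, Pearce, and Stacchetti (1990).

\begin{lemma}\label{lem:suff}
Let $\delta\ge\frac12$ and let $D,H>0$ satisfy $4\kappa H\le D$. Suppose that a pair $v$ and simple profiles $\pi^S,\pi^R$ satisfy, for both $i$,
\[
v_i+D\le\ell_i^*(\pi^i)\le\ell_i(\pi^i)\le v_i+H,\qquad \ell_j(\pi^i)<v_j .
\]
For $s\in[0,D]$, let $w^i(s)$ be the point on the segment from $v$ to $\ell(\pi^i)$ whose $i$-th coordinate is $v_i+s$. Suppose that each $w^i(s)$ with $s\le D/2$ is the loss pair of a simple profile, depending measurably on $s$, and that all temptations in these profiles and in $\pi^S,\pi^R$ are at most $H$. Then $v$ is the loss pair of a WRP equilibrium.
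\end{lemma}

\begin{proof}
Use an automaton whose states are the promises $w^i(s)$, starting at $v$. A deviation by the Receiver leads to $w^R(D)$, and a deviation by the Sender alone leads to $w^S(D)$. Under outcome monitoring, a deviation means an action other than $\alpha(m)$, or a message outside the cell of the realized state.

At $w^i(s)$ with $s\le D/2$, play the simple profile with that loss pair, and stay at $w^i(s)$ if nobody deviates. A deviation saves at most $\kappa H\le D/4$ now and costs at least $\delta D/2\ge D/4$ later.

At $w^i(s)$ with $s>D/2$, play $\pi^i$. If nobody deviates, move to $w^i(s'(\theta))$, where
\[
\delta s'(\theta)=s-\kappa\big(\ell_i^*(\pi^i)-v_i+\tau_i(\theta)\big).
\]
Then $\delta s'\ge D/2-2\kappa H\ge0$ and
\[
\delta\big(D-s'(\theta)\big)\ge D-s+\kappa\tau_i(\theta)\ge\kappa\tau_i(\theta).
\]
So $s'\in[0,D]$, and player $i$ is deterred (recall that $\tau_R$ is constant on cells). Player $j$ is deterred because a deviation raises $j$'s continuation loss from at most $v_j$ to $v_j+D$. Moreover $\kappa(\ell_i(\pi^i)-v_i)+\delta\E s'=s$. All the points involved lie on one line, so $\kappa\ell(\pi^i)+\delta\,\E w^i(s')=w^i(s)$.

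The promises are bounded and satisfy the recursion for continuation losses, so they are the true continuation losses. By the one-shot deviation principle the automaton is an equilibrium. The promises lie on a strictly decreasing broken line, so it is WRP.
\end{proof}

We next define a family of simple profiles $\Pi(\lambda,p,\omega)$, for $\lambda\in[0,1]$, $p\in(0,\frac14]$, and $\omega\in(0,1]$. For $n=0,1,2,\dots$ let
\[
r=\frac{1-\sqrt\omega}{1+\sqrt\omega},\qquad \mu_n=\frac{p\,r^n}{1+\sqrt\omega},\qquad h_n=2\sqrt\omega\,\mu_n,\qquad z_n=1-p+(1-\omega)\mu_n .
\]
The intervals $I_n=(1-p+pr^{n+1},\,1-p+pr^n]$ partition $(1-p,1]$. The interval $I_n$ has length $h_n$, midpoint $z_n+\omega\mu_n$, and left endpoint $(z_n+z_{n+1})/2$. Integrating $u$ and $u^2$ over $[0,p]$ cell by cell gives
\begin{equation}\label{eq:sums}
\sum_nh_n\mu_n=\frac{p^2}2,\qquad\sum_nh_n\mu_n^2=\frac{p^3}{3+\omega}.
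\end{equation}

In $\Pi(\lambda,p,\omega)$, a type $\theta>1-p$ reveals only which of the actions $a_b(z_n)$ she likes best, and the Receiver takes that action. For $\omega=1$ there is just one such action, a cap. A type $\theta\le1-p$ reveals her state, and the Receiver takes the minimizer $\alpha_\lambda(\theta)$ of $\lambda L_S+(1-\lambda)L_R$. This action lies in $[\theta,a_b(\theta)]$ and equals $\theta+\lambda b\beta(\theta)+O(b^2)$. At such a state,
\begin{equation}\label{eq:fine}
L_S=(1-\lambda)^2b^2K\beta^2+O(b^3),\qquad L_R=\lambda^2b^2K\beta^2+O(b^3).
\end{equation}
We write $\Pi(\lambda)$ for the profile that reveals every state and uses $\alpha_\lambda$ throughout. It is Pareto efficient. Let $Q_i=\E[L_i\one_{\theta>1-p}]$, which does not depend on $\lambda$. By dominated convergence, all these expected losses are continuous in the parameters.

\begin{lemma}\label{lem:family}
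There is a $\bar p>0$ such that, for $p\le\bar p$ and $\omega\le\frac14$, the profile $\Pi(\lambda,p,\omega)$ satisfies:
\begin{itemize}
\item[(a)] $Q_S\asymp\omega p^3$, and $c\omega p^3\le Q_R\le C(\omega p^3+b^2p)$;
\item[(b)] $cb\omega p^2-Cb^2p\le Q_S-Q_R\le Cb\omega p^2+Cb^2p$;
\item[(c)] $\ell_S^*\ge Q_S$ and $\tau_S\le Cb^2$;
\item[(d)] $\tau_R\le C(b^2+\omega^2p^\gamma)$;
\item[(e)] if $\omega\le b$, then $\ell_R^*\ge Q_S-C(b\omega+b^3)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use an elementary fact. If a weight is Lipschitz and bounded away from zero and infinity, the weighted mean of $\theta$ over an interval of length $h$ is within $O(h^2)$ of the midpoint, and at least $ch$ from each endpoint. The Receiver's best action on an interval is such a mean. This follows from his first-order condition, because $L_a(a,\theta,0)$ is $a-\theta$ times a positive Lipschitz function.

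Similarly, $L_S(a_b(z),\theta)$ is $(z-\theta)^2$ times a positive Lipschitz function, uniformly in $b$. Since $\omega\le\frac14$, we have $z_n-z_{n+1}\asymp h_n\asymp h_{n+1}$. The type who is indifferent between $a_b(z_n)$ and $a_b(z_{n+1})$ therefore lies between $z_{n+1}$ and $z_n$, within $O(h_n^2)$ of their average. By Assumption \ref{ass:CS}, the types who choose $a_b(z_n)$ form an interval $I'_n$ whose endpoints are within $O(h_n^2)$ of those of $I_n$. Note that $h_n^2\le4p\cdot\omega\mu_n$. For small $\bar p$, then, $I_n'$ has length $\asymp h_n$, and each of our weighted means over $I'_n$ equals
\begin{equation}\label{eq:mean}
z_n+\omega\mu_n(1+O(p)).
\end{equation}

The Sender's average loss on $I_n'$ is $\asymp h_n^2$. The Receiver's lies between $ch_n^2$ and $C(h_n^2+b^2)$. By \eqref{eq:sums}, $\sum h_n^3\asymp\omega p^3$, which gives (a). On $I_n'$, \eqref{eq:diff} becomes
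\begin{equation}\label{eq:cell}
L_S-L_R=2bK(\theta)\beta(\theta)(\theta-z_n)-b^2K(\theta)\beta(\theta)^2+O\big(b(h_n^2+b^2)\big).
\end{equation}
Integrate, apply \eqref{eq:mean} with the weight $K\beta f$, and sum using \eqref{eq:sums}. This gives (b).

The actions taken at states $\theta\le1-p$ are at most $a_b(1-p)=\lim_n a_b(z_n)$. So no type above $1-p$ gains from any deviation. The other types lose at most $Cb^2$ by conforming. This gives (c).

Let $a_n^*$ be the Receiver's best action on $I_n'$. By \eqref{eq:mean}, $a_b(z_n)-a_n^*=b\beta(z_n)+O(\omega\mu_n+b^2)$. A second-order expansion around $a_n^*$ shows that his gain from deviating, conditional on $I'_n$, is
\[
\big(K(z_n)+O(h_n+b)\big)\big(a_b(z_n)-a_n^*\big)^2\le C(b^2+\omega^2\mu_n^2).
\]
At revealed states his gain is at most $Cb^2$. Taking the supremum when $\gamma=2$, and the expectation when $\gamma=3$, gives (d).

If $\omega\le b$, this conditional gain is $b^2K(z_n)\beta(z_n)^2+O(b\omega+b^3)$, because $h_n^2\le\omega$ and $b^2h_n\le b(h_n^2+b^2)$. By \eqref{eq:mean} and \eqref{eq:cell}, $\E[L_R-L_S\mid I'_n]$ has the same expansion. Subtracting and summing over $n$ gives (e).
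\end{proof}

For impatient players we use the one-shot game. The order of magnitude in the next lemma is known (see Dilm\'e 2022); we include a short proof under our assumptions.

\begin{lemma}\label{lem:oneshot}
The stage game has a pure equilibrium in which both losses are at most $Cb$.
\end{lemma}

\begin{proof}
For small $b$ the game satisfies the assumptions of Crawford and Sobel (1982), with $a_b(\theta)>\theta$ for all $\theta$. Equilibria are interval partitions with a bounded number of cells. By Chen, Kartik, and Sobel (2008, Proposition 1), an equilibrium with the largest number of cells satisfies ``no incentive to separate'': type $0$ weakly prefers her equilibrium action to the Receiver's ideal action in state $0$.

Let such an equilibrium have cutoffs $t_n$, cell lengths $h_n=t_n-t_{n-1}$, and actions $y_n$, for $n=1,\dots,N$. Then $L_S(y_1,0)\le L_S(0,0)\le Cb^2$. So $y_1\le Cb$, and $h_1\le Cb$ by the fact about weighted means.

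For $n<N$, let $X=a_b(t_n)-y_n$ and $X'=y_{n+1}-a_b(t_n)$, which are positive. The function $\tilde K$ is positive and Lipschitz, so the indifference of type $t_n$ gives $X'\le CX$ and $X'=X+O(X^2)$. The first relation gives $h_{n+1}\le C(h_n+b)$. The second then gives $|h_{n+1}-h_n|\le C(b+h_n^2)$. Consequently
\[
b+h_{n+1}^2\le(b+h_n^2)\big(1+C(h_n+h_{n+1})\big).
\]
As $\sum h_n=1$, every $h_n^2$ is at most $Cb$. The claim follows from \eqref{eq:comp}.
\end{proof}

\begin{proof}[Finishing the proof of Theorem \ref{thm:tight}]
Fix a small constant $p_0\le\min\{\bar p,\frac14\}$, and then a much smaller constant $\varepsilon_0$. For $\omega_0\in[0,\varepsilon_0b]$ define $\xi$ by
\[
\xi^\gamma b=b^2+\omega_0 .
\]
By the choice of $\varepsilon_0$ and $b_0$, we can make $\xi$ as small as we need. We show that there is a $c_1>0$ such that a WRP equilibrium with losses $O(\xi^\gamma b)$ exists whenever $\kappa\le c_1\xi$.

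\emph{Step 1: the normal phase.} For $\lambda\in[\frac14,\frac34]$ let $\pi^0=\Pi(\lambda)$ if $\omega_0=0$, and $\pi^0=\Pi(\lambda,p_0,\omega_0)$ otherwise. Let $v=\ell(\pi^0)$. By \eqref{eq:fine} and Lemma \ref{lem:family}(b),
\[
v_S-v_R=(1-2\lambda)Bb^2+O\big(b^2(p_0+\varepsilon_0+b)\big),
\]
with a constant that does not depend on $p_0$. So as $\lambda$ varies, $v_S-v_R$ takes every value in $[0,Bb^2/4]$. Uniformly in $\lambda$, we also have $v_R\ge Bb^2/20$ and $v_S,v_R\asymp\xi^\gamma b$. From here on, constants may depend on $p_0$.

\emph{Step 2: the Sender's punishment.} Let $y\in[v_R/2,v_R]$. Put
\[
\omega=\frac{Bb^2}{160\,y}\ \text{ if }\gamma=3,\qquad \omega=\frac{Mb}{\xi}\ \text{ if }\gamma=2,
\]
where $M\geq1$ is a constant chosen below. In both cases $\omega\le\frac14$; in the second this is because $\xi\ge\sqrt b$. In $\Pi(0,p,\omega)$ we have $\ell_R=Q_R$. The ratio $y/\omega$ is $O(\xi^3)$. By Lemma \ref{lem:family}(a) and continuity, there is a $p\le C(y/\omega)^{1/3}\le\bar p$ with $\ell_R=y$. For this $p$ the term $Cb^2p$ in (a) is at most $y/2$, so $p\asymp(y/\omega)^{1/3}$. Therefore
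\[
\begin{array}{llll}
\gamma=3:& p\asymp\xi^2, & \omega p^2\asymp\xi b, & \omega^2p^3\asymp b^2;\\[2pt]
\gamma=2:& p\asymp M^{-1/3}\xi,\quad & \omega p^2\asymp M^{1/3}\xi b,\quad & \omega^2p^2\asymp M^{4/3}b^2 .
\end{array}
\]
For $M$ large and $\xi$ small, the terms in $b\omega p^2$ dominate in Lemma \ref{lem:family}(b). Fix such an $M$. There is then a $c_2>0$, independent of $\lambda$, $y$, and $\omega_0$, such that with $D=c_2\xi b^2$,
\[
y+5D\le Q_S\le y+Cb^2 .
\]
By Lemma \ref{lem:family}(c) and (d), all temptations are $O(b^2)$.

Now choose $\lambda$ so that $v_S=v_R+3D$, and let $\pi^S$ be the profile just constructed for $y=v_R-D$. Then $\ell_R(\pi^S)=v_R-D$ and $\ell_S^*(\pi^S)\ge Q_S\ge v_S+D$. Adding the Sender's loss \eqref{eq:fine} at the revealed states shows that $\ell_S(\pi^S)-v_S\asymp b^2$.

\emph{Step 3: the Receiver's punishment.} By Lemma \ref{lem:family}(a) and continuity, there is an $\omega\asymp\xi^\gamma b$ such that $\pi^R=\Pi(1,p_0,\omega)$ has $\ell_S=Q_S=v_S-D$. For small $\xi$ we have $\omega\le b$, so all temptations are $O(b^2)$. By Lemma \ref{lem:family}(e), and because $\gamma\ge2$,
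\[
\ell_R^*(\pi^R)\ge v_R+2D-C\xi^\gamma b^2\ge v_R+D .
\]
The revealed states give $G_R(\pi^R)\ge cb^2$. Together with Lemma \ref{lem:family}(b) and \eqref{eq:fine}, this shows that $\ell_R(\pi^R)-v_R\asymp b^2$.

\emph{Step 4: promises near $v$.} Fix $i$ and let $\sigma=D/(\ell_i(\pi^i)-v_i)=O(\xi)$. Along the segment from $v$ to $\ell(\pi^i)$, the quantity $w_j+\sigma w_i$ is constant. For $\theta\le\frac12$, consider the strictly convex function $L_j+\sigma L_i$ of the action. Its minimizer is $\alpha_{\lambda'}(\theta)$, where $\lambda'=\sigma/(1+\sigma)$ if $i=S$ and $\lambda'=1/(1+\sigma)$ if $i=R$. For small $\xi$ we have $|\lambda'-\lambda|\ge\frac18$.

Let $\hat\alpha(\theta)$ be the action on the other side of this minimizer at which the function has the same value as at $\alpha_\lambda(\theta)$. It is within $O(b)$ of $\theta$. Moving away from $i$'s ideal action, one meets $\alpha_\lambda(\theta)$, $\alpha_{\lambda'}(\theta)$, and $\hat\alpha(\theta)$ in this order. By \eqref{eq:fine}, therefore, $L_i$ is higher at $\hat\alpha(\theta)$ than at $\alpha_\lambda(\theta)$ by at least $cb^2$.

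Modify $\pi^0$ by using $\hat\alpha$ on $[0,x)$. As $x$ rises from $0$ to $\frac12$, the loss pair moves continuously along the line through $v$ and $\ell(\pi^i)$. Its $i$-th coordinate rises strictly, by at least $cb^2\ge D$ in total. Temptations remain $O(b^2)$, since the new actions are within $O(b)$ of their states and are too low to attract types above $1-p_0$.

\emph{Step 5: conclusion.} Lemma \ref{lem:suff} now applies with $H=Cb^2$ whenever $\kappa\le c_1\xi$, for a suitable constant $c_1$. If $\kappa^\gamma\le c_1^\gamma b$, take $\omega_0=0$. The equilibrium is efficient and its losses are $O(b^2)$. If $c_1^\gamma b<\kappa^\gamma\le c_1^\gamma\varepsilon_0$, take $\omega_0=(\kappa/c_1)^\gamma b$. The losses are $O(\kappa^\gamma b)$. If $\kappa^\gamma>c_1^\gamma\varepsilon_0$, play the equilibrium of Lemma \ref{lem:oneshot} after every history. This is WRP, and its losses are $O(b)=O(\kappa^\gamma b)$.
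\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

By Proposition \ref{prop:split}, $V_S/V_R\to1$, so it suffices to treat $V_R$. Let $x=\kappa^3/b$.

\emph{Step 1: exact formulas.} In the uniform-quadratic game the cells of $\Pi(\lambda,p,\omega)$ are exactly the intervals $I_n$, for every $\omega\in(0,1]$. Put
\[
g=\sum_nh_n(\omega\mu_n)^2=\frac{\omega^2p^3}{3+\omega},\qquad Q=g+\sum_n\frac{h_n^3}{12}=g\Big(1+\frac1{3\omega}\Big)\asymp\omega p^3 .
\]
By \eqref{eq:sums}, and because types above $1-p$ cannot gain by deviating,
\begin{equation}\label{eq:exact}
\begin{aligned}
\ell_S&=Q+(1-p)(1-\lambda)^2b^2, & G_S&\le b^2,\\
\ell_R&=Q-b\omega p^2+pb^2+(1-p)\lambda^2b^2,\quad & G_R&\le g+pb^2+(1-p)\lambda^2b^2 .
\end{aligned}
\end{equation}

When $x\ge\frac9{128}$, we define the \emph{parameters associated with} $\kappa$ as follows. Let $\omega=1$ if $x\le2$. If $x>2$, let $\omega$ be the root in $(0,1)$ of $(3+\omega)^2=8x\omega$, so that $9/\omega=4x-3+2\sqrt{4x^2-6x}$. In both cases define $p$ by
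\[
\omega p^2=2\kappa b .
\]
If $x\le2$, then $Q=p^3/3$ and $g=p^3/4$. If $x>2$, then $p=4\kappa^2/(3+\omega)$ and $g=b^2$. In both cases,
\begin{equation}\label{eq:par}
Q=b^2\Psi(x),\qquad g\le b^2,\qquad p\asymp\kappa^2,\qquad Q\asymp\kappa bp,\qquad b=O(\kappa^3).
\end{equation}
With $\nu=(1-\omega)^2/\omega$ we also have
\begin{equation}\label{eq:dual}
\nu\le\kappa p/b,\qquad 2\kappa bp-\nu b^2-\tfrac13\omega p^3=(3-\omega)Q .
\end{equation}
For $\omega=1$ both are immediate. For $x>2$, the inequality holds because $\omega\kappa p/b=(3+\omega)/2$. For the identity, substitute $2\kappa bp=\omega p^3$ and $b^2=g$, and use $2(3+\omega)-3(1-\omega)^2=(3-\omega)(1+3\omega)$.

\emph{Step 2: the lower bound.} For $x\le\frac9{128}$ this is Proposition \ref{prop:split}. Let $x\ge\frac9{128}$, take the parameters associated with $\kappa$, and consider a WRP equilibrium with $\uw_R\le Q$. We show that $\uw_R\ge(1-O(\kappa))Q$. By \eqref{eq:comp}, $\Lambda=O(Q)=O(\kappa^3b)$. So Lemma \ref{lem:R} gives
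\begin{equation}\label{eq:Zp}
Z\ge Z'-O(\kappa^2b^2),\qquad\text{where } Z'=\max\{\Delta_R,\kappa b^2\}.
\end{equation}

Evaluate everything at the profile $\pi^S$ of Lemma \ref{lem:nec}(b), with tolerance $b^3$. Write $e=\theta-a$ and $u=\theta-(1-p)$. Since $\Delta_S\ge\kappa G_S$ and $\ell_S-\ell_R=b^2+2b\E e$,
\[
Z=\ow_S-\uw_R-\Delta_S\le b^2+2b\E e-(1+\kappa)G_S+2b^3 .
\]
Let $t=b/(1+\kappa)$ and $\psi=1-u_+/p$. The map $\theta\mapsto\theta-t\psi$ takes $[t,1]$ increasingly onto $[0,1]$, with derivative $1+(t/p)\one_{u>0}$. Let type $\theta-t\psi$ imitate type $\theta$. This shows that $\ell^*_S\le\E[(1+\frac tp\one_{u>0})(e+b-t\psi)^2]$, and hence
\[
(1+\kappa)G_S\ge\E\big[2b\psi(e+b)-bt\psi^2\big]-\frac bp\,\E\big[\one_{u>0}(e+b-t\psi)^2\big].
\]
Now $\E[b^2-2b^2\psi+bt\psi^2]=-\kappa b^2+O(\kappa^2b^2)$, because $\psi=1$ outside a set of probability $p$. By the Cauchy--Schwarz inequality, replacing $(e+b-t\psi)^2$ by $e^2$ in the last term changes it by $O(b^2\sqrt{Q/p}+b^3)=O(\kappa^2b^2)$. Combine these estimates with \eqref{eq:Zp} and multiply by $p/b$:
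\begin{equation}\label{eq:send}
\frac pb\,(Z'+\kappa b^2)\le\E\big[\one_{u>0}(2ue+e^2)\big]+O(\kappa Q).
\end{equation}

Let $z=a-(1-p)=u-e$. The following inequality holds pointwise:
\begin{equation}\label{eq:point}
\one_{u>0}(2ue+e^2)\le(3-\omega)e^2+\omega u_+^2+\big[2(1-\omega)z_+e-\omega z_+^2\big].
\end{equation}
If $u>0$ and $z>0$, it is an identity. If $u>0\ge z$, then $e\ge u$, and the right side exceeds the left by $(e-u)((2-\omega)e-\omega u)\ge0$. If $u\le0<z$, then $z\le|e|$, and the right side is at least $e^2$. If $u\le0$ and $z\le0$, it is trivial.

The expectation of the bracket in \eqref{eq:point} is at most $\nu G_R$. For $\omega=1$ the bracket is nonpositive. For $\omega<1$ it is $\nu$ times the Receiver's gain from raising his action by $\frac{\omega}{1-\omega}z_+$, and truncating the new action to $A$ only increases that gain. By Lemma \ref{lem:nec}(a), $G_R\le Z'/\kappa$. Also $\E e^2\le\uw_R+b^3$ and $\E u_+^2=p^3/3$. So \eqref{eq:send} gives
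\[
\Big(\frac pb-\frac\nu\kappa\Big)Z'+\kappa bp-\tfrac13\omega p^3\le(3-\omega)\uw_R+O(\kappa Q).
\]
By \eqref{eq:dual}, the coefficient of $Z'$ is nonnegative. We may therefore replace $Z'$ by $\kappa b^2$, and the left side becomes $(3-\omega)Q$. This proves the lower bound.

\emph{Step 3: the upper bound.} It suffices to consider sequences $(b,\kappa)\to(0,0)$ along which $x$ has a limit $x_\infty\in[0,\infty]$. We choose a number $k\to0$ with $\limsup\kappa/k<1$, a profile $\pi^S=\Pi(0,p,\omega)$, and a profile $\pi^0$ with losses
\[
v_R=y,\qquad v_S=y+kb^2,\qquad\text{where }y=\ell_R(\pi^S).
\]

Suppose first that $x_\infty<\frac9{128}$. Let $k=(9b/128)^{1/3}$ and let $\pi^0=\Pi(\frac{1-k}2)$, which is efficient. Then $y=(1-k)^2b^2/4$. Take $\omega=1$, and let $p$ solve $p^3/3-bp^2+pb^2=y$. Then $p^3\sim3b^2/4$, so $p^2\sim2kb$ and $g\sim3b^2/16$.

Suppose instead that $x_\infty\ge\frac9{128}$. Fix $\eta>0$, let $k=(1+\eta)\kappa$, and let $(p,\omega)$ be the parameters associated with $k$. By \eqref{eq:exact} and \eqref{eq:par}, $y=b^2\Psi(k^3/b)+O(kb^2)$, and so $\liminf y/b^2>\frac14$. We take $\pi^0=\Pi(\lambda,k,\omega_0)$. For each $\omega_0=O(b)$, the equation $\ell_S-\ell_R=kb^2$ is linear in $\lambda$, with solution $\lambda=\frac12+O(k)$. At this solution, $\ell_R$ is $\frac14b^2+O(kb^2)$ plus a term $\asymp\omega_0k^3$. Since $y=O(k^3b)$, continuity gives an $\omega_0=O(b)$ with $\ell_R=y$.

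In both cases $y=O(k^3b)$, and $\pi^S$ has $\omega p^2\sim2kb$, $p=O(k^2)$, and $g\le b^2$. Let $\pi^R=\Pi(1,k,\omega_R)$, where $\omega_R=O(b)$ is chosen so that $\ell_S(\pi^R)=v_S$. Put $H_i=\ell_i(\pi^i)-v_i$. By \eqref{eq:exact},
\begin{align*}
H_S&=(1-2p)b^2+b\omega p^2-kb^2=(1+k+o(k))\,b^2,\\
H_R&=b^2-b\omega_Rk^2+kb^2=(1+k+o(k))\,b^2 .
\end{align*}
Again by \eqref{eq:exact}, each player's gain from deviating is at most $(1+o(k))b^2$ in each of $\pi^0$, $\pi^S$, and $\pi^R$. Since $\limsup\kappa/k<1$, eventually $G_i\le\delta H_i$ in all three profiles.

Let the players use $\pi^i$ in a period that follows a unilateral deviation by $i$, and $\pi^0$ in every other period. A deviation by $i$ saves at most $\kappa G_i$ and costs $\delta\kappa H_i$, so this is an equilibrium. Its continuation loss pairs are $v$, $(v_S+\kappa H_S,v_R)$, and $(v_S,v_R+\kappa H_R)$, so it is WRP. Hence $V_R\le y$. In the second case, let $\eta\to0$, using that $\Psi$ is continuous and that $\Psi(x)/x\to\frac8{27}$. This proves the formula for $V_R$.

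\emph{Step 4: efficiency.} The first case of Step 3 gives an efficient WRP equilibrium for all small $b$ when $x$ is bounded below $\frac9{128}$ by a fixed margin. Efficient loss pairs satisfy $\sqrt{v_S}+\sqrt{v_R}=b$, so one of the two losses is at most $b^2/4$. If $x$ exceeds $\frac9{128}$ by a fixed margin and is bounded, the formula just proved rules this out for small $b$. If $x$ is large, Theorem \ref{thm:lower}(iii) rules it out. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abreu, D., D. Pearce, and E. Stacchetti. 1990. ``Toward a Theory of Discounted Repeated Games with Imperfect Monitoring.'' \emph{Econometrica} 58: 1041--1063.
\item Alonso, R., and N. Matouschek. 2007. ``Relational Delegation.'' \emph{RAND Journal of Economics} 38: 1070--1089.
\item Bernheim, B. D., and D. Ray. 1989. ``Collective Dynamic Consistency in Repeated Games.'' \emph{Games and Economic Behavior} 1: 295--326.
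\item Chen, Y., N. Kartik, and J. Sobel. 2008. ``Selecting Cheap-Talk Equilibria.'' \emph{Econometrica} 76: 117--136.
\item Crawford, V. P., and J. Sobel. 1982. ``Strategic Information Transmission.'' \emph{Econometrica} 50: 1431--1451.
\item Dessein, W. 2002. ``Authority and Communication in Organizations.'' \emph{Review of Economic Studies} 69: 811--838.
\item Dilm\'e, F. 2022. ``Strategic Communication with a Small Conflict of Interest.'' ECONtribute Discussion Paper 148.
\item Evans, R., and E. Maskin. 1989. ``Efficient Renegotiation-Proof Equilibria in Repeated Games.'' \emph{Games and Economic Behavior} 1: 361--369.
\item Farrell, J., and E. Maskin. 1989. ``Renegotiation in Repeated Games.'' \emph{Games and Economic Behavior} 1: 327--360.
\item Goldl\"ucke, S., and S. Kranz. 2013. ``Renegotiation-Proof Relational Contracts.'' \emph{Games and Economic Behavior} 80: 157--178.
\item Goltsman, M., J. H\"orner, G. Pavlov, and F. Squintani. 2009. ``Mediation, Arbitration and Negotiation.'' \emph{Journal of Economic Theory} 144: 1397--1420.
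\item Jain, A. 2026. ``Dynamic Cheap Talk without Feedback.'' arXiv:2604.26443.
\item Kivinen, S., and C. Kuzmics. 2025. ``Renegotiation-Proof Cheap Talk.'' arXiv:2502.08296, version of July 2026.
\item Kolotilin, A., and H. Li. 2021. ``Relational Communication.'' \emph{Theoretical Economics} 16: 1391--1430.
\item Margaria, C., and A. Smolin. 2018. ``Dynamic Communication with Biased Senders.'' \emph{Games and Economic Behavior} 110: 330--339.
\item Renault, J., E. Solan, and N. Vieille. 2013. ``Dynamic Sender--Receiver Games.'' \emph{Journal of Economic Theory} 148: 502--534.
\item Spector, D. 2000. ``Pure Communication between Agents with Close Preferences.'' \emph{Economics Letters} 66: 171--178.
\item Van Damme, E. 1989. ``Renegotiation-Proof Equilibria in Repeated Prisoners' Dilemma.'' \emph{Journal of Economic Theory} 47: 206--217.
\end{list}

\end{document}
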